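\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CV}{\widehat{\operatorname{CVaR}}_\beta}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Adversarial Conditional Value-at-Risk Control\\ via a Joint Potential and a Clipped Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the safety guarantee for Rockafellar--Uryasev conformal inference, due to \citet{chen2026}: against any adversary with bounded losses, the empirical Conditional Value-at-Risk (CVaR) exceeds its target by at most $O(1/\sqrt T)$. The original proof combines upper and lower regret bounds for AdaGrad--FTRL, a lemma on padded loss sequences, and a bound on the cumulative surrogate loss. Ours rests on two inequalities. The first says that one potential, shared by the two levels of the algorithm, never increases. The second is the triangle inequality for the positive part. The proof needs no regret upper bound and no convex analysis. It applies to the unmodified algorithm and gives a smaller constant. The same potential also shows that the control is tight and extends the guarantee to optimized certainty equivalents.
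\end{abstract}

\section{Introduction}

A system that filters the output of a language model, or manages a portfolio, is often judged by its worst rounds. Conditional Value-at-Risk at level $\beta$ measures these rounds by averaging the largest $1-\beta$ fraction of the losses \citep{rockafellar2000}. Since the environment may drift or react to the system, one would like to keep this quantity below a target $\alpha$ on every sequence of data.

\citet{chen2026} showed that this is possible. Their algorithm, Rockafellar--Uryasev (RU) conformal inference, has two levels. The inner level learns a threshold $c_t$ by Follow the Regularized Leader (FTRL), and this threshold defines a surrogate loss. The outer level adjusts a calibration parameter $\lambda_t$ in response to the surrogate, and a safeguard makes the loss minimal whenever $\lambda_t$ falls below its range. Their main result (Theorem~2.2 there) bounds the empirical CVaR by $\alpha+O(1/\sqrt T)$.

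The difficulty is that the safeguard does not control the surrogate. If $c_t>\alpha$, the surrogate exceeds $\alpha$ even when the loss is minimal, so $\lambda_t$ keeps falling. The original proof bounds how far it can fall. This takes a regret lower bound, a lemma on the CVaR of a sequence padded with minimal losses, and a regret upper bound obtained from strong convexity and an AdaGrad summation. The regret lower bound is then applied a second time to return to CVaR.

In this work, we prove the theorem without bounding $\lambda_t$ from below. CVaR is a minimum over thresholds, so it is enough to exhibit one good threshold. We use $\min\{c_s,\alpha\}$, where $s$ is the last round in which the safeguard was inactive.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the main theorem of \citet{chen2026} for the same algorithm, under the same assumptions, and with a smaller explicit constant. The complete proof is in Appendices~\ref{app:clip}--\ref{app:main} and invokes no outside result.
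\item We remove the regret upper bound and the surrogate bound from the argument. We also replace the proof of the padding lemma, which uses a first-order optimality condition, by a one-line pointwise inequality.
\item As by-products, not needed for the main theorem, we obtain an explicit bound on conservatism and a guarantee for optimized certainty equivalents.
\end{itemize}

\subsection{Related Work}

\textbf{RU Conformal Inference.}
The algorithm and the theorem are due to \citet{chen2026}, and theirs is the only earlier proof we know of. We keep their idea of cutting the sequence at the last round with $\lambda_s\ge\lambda_{\min}$. Our starting point is that an intermediate estimate in the proof of their surrogate bound (Theorem~2.6 there) already controls CVaR, before the regret upper bound is used. Proposition~\ref{prop:clip} has the same content as their padding lemma (Lemma~B.2 there). What is new in it is the explicit threshold and the resulting proof.

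\medskip\noindent
\textbf{Online Control of Expected Loss.}
The outer update and its telescoping analysis go back to adaptive conformal inference \citep{gibbs2021}, and were extended to general losses by \citet{feldman2023} and \citet{lekeufack2024}. These analyses bound the calibration parameter, which is the step we avoid.

\medskip\noindent
\textbf{Best-Case Regret of FTRL.}
\citet{gofer2016} showed that FTRL with a fixed regularizer has nonnegative regret on linear losses. \citet{guzman2021} treated convex losses and time-varying regularizers, including nonpositive ones, by evaluating each new objective at the previous minimizer. The same comparison gives the regret lower bound of \citet{chen2026}. Lemma~\ref{lem:potential} is this known comparison, merged with the outer telescoping sum.

\medskip\noindent
\textbf{Restricted Thresholds.}
\citet[Section~4.4]{yeh2026} control optimized certainty equivalents with other algorithms, for losses that are convex or monotone in the decision. They bound the risk by evaluating its variational formula at the threshold $\alpha$. They also learn thresholds by FTRL over a restricted set, on which a strictly feasible decision keeps the surrogate at most $\alpha$. Our clipping is related to both devices. It takes place only in the analysis, so it covers the original algorithm, whose thresholds may exceed $\alpha$.

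\section{A Direct Analysis of Rockafellar--Uryasev Conformal Inference}

Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:clip} reduces CVaR control to a bound at one round and one threshold. Section~\ref{sec:main} states the algorithm and the main theorem. Section~\ref{sec:potential} introduces the potential that supplies the required bound. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Setting}\label{sec:setting}

We use the model of \citet{chen2026}. Fix a level $\beta\in(0,1)$, bounded intervals $[\lambda_{\min},\lambda_{\max}]$ and $I=[R_{\min},R_{\max}]$, and a target $\alpha\in(R_{\min},R_{\max})$. In round $t$ the decision-maker picks $\lambda_t\in\R$. Nature, knowing $\lambda_t$ and the past, picks an arbitrary function $R_t(\cdot):[\lambda_{\min},\lambda_{\max}]\to I$, which is extended by
\begin{equation}\label{eq:safeguard}
R_t(\lambda)=R_{\min}\quad\text{for }\lambda<\lambda_{\min},
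\qquad
R_t(\lambda)=R_{\max}\quad\text{for }\lambda>\lambda_{\max}.
\end{equation}
The realized loss is $R_t=R_t(\lambda_t)$. All statements below hold along every realized sequence. We write
\[
D=R_{\max}-R_{\min},\qquad
m=\frac{R_{\min}+R_{\max}}2,\qquad
G=\max\Bigl\{1,\frac{\beta}{1-\beta}\Bigr\}.
\]

\subsection{Bounding CVaR by a Clipped Threshold}\label{sec:clip}

Define the excess of the RU surrogate over the target, and its running sum, by
\begin{equation}\label{eq:h}
h_t(c)=c-\alpha+\frac{(R_t-c)_+}{1-\beta},
\qquad
H_t(c)=\sum_{i=1}^t h_i(c),\qquad H_0=0.
\end{equation}
The empirical CVaR is
\begin{equation}\label{eq:cvar}
\CV(R_{1:T})
:=\min_{c\in\R}\Bigl\{c+\frac1{(1-\beta)T}\sum_{t=1}^T(R_t-c)_+\Bigr\}
=\alpha+\frac1T\min_{c\in\R}H_T(c).
\end{equation}

A round with minimal loss adds $c-\alpha$ to $H_T(c)$ for $c\in I$, which does no harm if $c\le\alpha$. A threshold above $\alpha$ can be lowered to $\alpha$ at the cost of a factor $1/(1-\beta)$. This gives the following reduction.

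\begin{proposition}\label{prop:clip}
Let $1\le s\le T$, and suppose that $R_t=R_{\min}$ for $s<t\le T$. If $c\in I$ and $B\ge0$ satisfy
\begin{equation}\label{eq:goal}
H_s(c)\le B,
\end{equation}
then $H_T(\min\{c,\alpha\})\le B/(1-\beta)$.
\end{proposition}

\subsection{The Algorithm and Its Safety Guarantee}\label{sec:main}

Algorithm~\ref{alg:ruc} is Algorithm~1 of \citet{chen2026} in the notation \eqref{eq:h}. Our weight $a_{t+1}$ is their $\sqrt{q_t}=1/(2\eta_t)$.

\begin{algorithm}[ht]
\caption{RU Conformal Inference \citep{chen2026}}
\label{alg:ruc}
\begin{algorithmic}
\STATE \textbf{Input:} the parameters of Section~\ref{sec:setting}, a step size $\gamma>0$, and an initial value $\lambda_1$.
\STATE Set $c_1=m$ and $a_1=G$.
\FOR{$t=1,2,\ldots$}
\STATE Play $\lambda_t$ and observe $R_t$.
\STATE \textbf{Outer update:} $\lambda_{t+1}=\lambda_t-\gamma h_t(c_t)$.
\STATE \textbf{Weight update:} $a_{t+1}=\sqrt{a_t^2+g_t^2}$, where $g_t=1-\mathbf 1\{R_t>c_t\}/(1-\beta)$.
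\STATE \textbf{Inner update:} $c_{t+1}=\argmin_{c\in I}\{H_t(c)+a_{t+1}(c-m)^2\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $|g_t|\le G$, the weights satisfy
\begin{equation}\label{eq:weights}
0\le a_1\le a_2\le\cdots,\qquad a_t\le G\sqrt t.
\end{equation}
The main theorem uses nothing else about them.

\begin{theorem}\label{thm:main}
For every strategy of Nature and every $T\ge1$, Algorithm~\ref{alg:ruc} satisfies
\[
\CV(R_{1:T})\le\alpha+\frac1{1-\beta}\left(\frac{GD^2}{4\sqrt T}+\frac KT\right),
\qquad
K=\frac{(\lambda_1-\lambda_{\min})_+}{\gamma}+\frac D{1-\beta}+R_{\min}-\alpha.
\]
In particular, for $\lambda_1\le\lambda_{\max}$ we have $\CV(R_{1:T})\le\alpha+CT^{-1/2}$, where $C$ depends only on $\beta,\alpha,\gamma,\lambda_{\min},\lambda_{\max},R_{\min},R_{\max}$.
\end{theorem}

\begin{remark}[Constants]
When both ranges are $[0,1]$ and $\lambda_1\ge0$, Theorems~2.4 and~2.6 of \citet{chen2026} together bound the excess over $\alpha$ by
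\[
G\Bigl(1+\frac1{4(1-\beta)}\Bigr)\frac{\sqrt{T+1}}T+\frac K{(1-\beta)T}.
\]
The bound in Theorem~\ref{thm:main} is smaller for every $T$. In both analyses, $C$ is free of $\lambda_1$ only if $\lambda_1$ is bounded above. This is unavoidable, because a large enough $\lambda_1$ forces $R_t=R_{\max}$ for any given number of rounds.
\end{remark}

\subsection{Achieving \eqref{eq:goal} Via a Joint Potential}\label{sec:potential}

Adding a constant to the inner objective does not change its minimizer. We add $\lambda_t/\gamma-a_tD^2/4$ and obtain
\begin{equation}\label{eq:V}
V_t(c)=\frac{\lambda_t}{\gamma}+H_{t-1}(c)-a_tw(c),
\qquad
w(c)=\frac{D^2}4-(c-m)^2.
\end{equation}
Thus $c_t$ minimizes $V_t$ over $I$ for every $t\ge1$, and $0\le w\le D^2/4$ on $I$. At the current threshold, the outer update removes from the first term of \eqref{eq:V} exactly what the new round adds to the second.

\begin{lemma}\label{lem:potential}
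The sequence $V_t(c_t)$ is nonincreasing. Consequently, for every $t\ge1$,
\begin{equation}\label{eq:prefix}
H_{t-1}(c_t)\le\frac{\lambda_1-\lambda_t}{\gamma}+\frac{a_tD^2}4.
\end{equation}
\end{lemma}

At any round $s\le T$ with $\lambda_s\ge\lambda_{\min}$, this yields \eqref{eq:goal} with $c=c_s$ and $B=O(\sqrt T)$. Theorem~\ref{thm:main} follows by taking the last such round.

\section{Discussion and Extensions}

In Theorem~\ref{thm:main}, the term of order $1/\sqrt T$ comes entirely from the growth of the weights. With constant weights, the same proof gives an excess of $O(1/T)$. Growing weights, convexity and subgradients are useful for a different purpose, which is to keep the controller from being too conservative.

\subsection{Tightness of the Control}

\citet{chen2026} also describe the control as tight up to $O(1/\sqrt T)$. An explicit form of this statement follows by bounding how fast the potential can decrease. The calculation is the standard stability estimate for adaptive FTRL \citep{duchi2011,mcmahan2017}.

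\begin{proposition}\label{prop:tight}
If $\lambda_1\le\lambda_{\max}$, then for every $T\ge1$ Algorithm~\ref{alg:ruc} satisfies
\[
\CV(R_{1:T})\ge\alpha-\frac{(3+D^2)G\sqrt{T+1}}{4T}-\frac1T\Bigl(\frac{\lambda_{\max}-\lambda_1}{\gamma}+D\Bigr).
\]
\end{proposition}

\subsection{Optimized Certainty Equivalents}

Let $\phi:\R\to\R$ be continuous and nondecreasing with $\phi(0)=0$, and set
\[
\rho_t=\min_{c\in I}\Bigl\{c+\frac1t\sum_{i=1}^t\phi(R_i-c)\Bigr\}.
\]
When $\phi$ is convex and $1\in\partial\phi(0)$, this is the empirical optimized certainty equivalent of \citet{bental2007}. \citet{chen2026} suggest extending their method to these risks. Lemma~\ref{lem:potential} does not use the form of $h_t$, so only the clipping step needs a substitute.

\begin{proposition}\label{prop:oce}
Run Algorithm~\ref{alg:ruc} with $h_t(c)=c-\alpha+\phi(R_t-c)$ and with any weights $0\le a_1\le a_2\le\cdots$. Then for every $T\ge1$,
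\[
\rho_T\le\alpha+\frac{\phi(D)}{\alpha-R_{\min}}\cdot\frac{B_\phi}T,
\qquad
B_\phi=\frac{(\lambda_1-\lambda_{\min})_+}{\gamma}+D+\phi(D)+\frac{a_TD^2}4.
\]
\end{proposition}

\section*{Impact Statement}

This paper makes an existing safety guarantee easier to verify. The guarantee concerns the empirical tail of the whole loss sequence and relies on the safeguard \eqref{eq:safeguard}. Any application should check that such a safeguard is available.

\begin{thebibliography}{99}

\bibitem[Ben-Tal and Teboulle(2007)]{bental2007}
A.~Ben-Tal and M.~Teboulle.
An old-new concept of convex risk measures: The optimized certainty equivalent.
\emph{Mathematical Finance}, 17(3):449--476, 2007.

\bibitem[Chen et~al.(2026)]{chen2026}
C.~Chen, J.~Shen, Z.~Deng, and L.~Lei.
Adversarially robust control of conditional value-at-risk via Rockafellar--Uryasev conformal inference.
In \emph{International Conference on Machine Learning}, 2026. arXiv:2606.00320.

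\bibitem[Duchi et~al.(2011)]{duchi2011}
J.~Duchi, E.~Hazan, and Y.~Singer.
Adaptive subgradient methods for online learning and stochastic optimization.
\emph{Journal of Machine Learning Research}, 12:2121--2159, 2011.

\bibitem[Feldman et~al.(2023)]{feldman2023}
S.~Feldman, L.~Ringel, S.~Bates, and Y.~Romano.
Achieving risk control in online learning settings.
\emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021}
I.~Gibbs and E.~Cand\`es.
Adaptive conformal inference under distribution shift.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Gofer and Mansour(2016)]{gofer2016}
E.~Gofer and Y.~Mansour.
Lower bounds on individual sequence regret.
\emph{Machine Learning}, 103:1--26, 2016.

\bibitem[Guzm\'an et~al.(2021)]{guzman2021}
C.~Guzm\'an, N.~A. Mehta, and A.~Mortazavi.
Best-case lower bounds in online learning.
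In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2106.12688.

\bibitem[Lekeufack et~al.(2024)]{lekeufack2024}
J.~Lekeufack, A.~N. Angelopoulos, A.~Bajcsy, M.~I. Jordan, and J.~Malik.
Conformal decision theory: Safe autonomous decisions from imperfect predictions.
In \emph{IEEE International Conference on Robotics and Automation}, 2024.

\bibitem[McMahan(2017)]{mcmahan2017}
H.~B. McMahan.
A survey of algorithms and analysis for adaptive online learning.
\emph{Journal of Machine Learning Research}, 18(90):1--50, 2017.

\bibitem[Rockafellar and Uryasev(2000)]{rockafellar2000}
R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem[Yeh et~al.(2026)]{yeh2026}
C.~Yeh, N.~Zhang, Y.~Yue, and A.~Wierman.
Online conformal risk control with regret guarantees via constrained online optimization.
arXiv:2612.35662, 2026.

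\end{thebibliography}

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\alpha,\ \beta,\ \gamma$ & Target, CVaR level, and outer step size\\
$I,\ D,\ m$ & The interval $[R_{\min},R_{\max}]$, its length, and its midpoint\\
$\lambda_t,\ c_t,\ R_t$ & Calibration parameter, threshold, and realized loss in round $t$\\
$h_t,\ H_t$ & Surrogate loss minus $\alpha$, and its running sum, see \eqref{eq:h}\\
$a_t,\ G$ & Regularization weight and its initial value, see \eqref{eq:weights}\\
$V_t,\ w$ & Potential and the function $D^2/4-(c-m)^2$, see \eqref{eq:V}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

The first three subsections form the complete proof of the main theorem.

\subsection{Proof of Proposition~\ref{prop:clip}}\label{app:clip}

Let $u=\min\{c,\alpha\}\in I$. For $s<t\le T$ we have $h_t(u)=u-\alpha\le0$, so $H_T(u)\le H_s(u)$. If $c\le\alpha$, then $H_s(u)=H_s(c)\le B\le B/(1-\beta)$. If $c>\alpha$, then for every $t$,
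\[
(1-\beta)h_t(u)=(R_t-\alpha)_+\le(c-\alpha)+(R_t-c)_+\le h_t(c),
\]
and summing over $t\le s$ gives $H_s(u)\le B/(1-\beta)$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

By the minimality of $c_{t+1}$ and then the outer update,
\[
V_{t+1}(c_{t+1})\le V_{t+1}(c_t)=V_t(c_t)-(a_{t+1}-a_t)w(c_t)\le V_t(c_t).
\]
Hence $V_t(c_t)\le V_1(c_1)\le\lambda_1/\gamma$. Since $w(c_t)\le D^2/4$, this gives \eqref{eq:prefix}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $s\le T$ be the last round with $\lambda_s\ge\lambda_{\min}$. (If there is none, all losses equal $R_{\min}$, and the CVaR is $R_{\min}<\alpha$.) By \eqref{eq:safeguard}, $R_t=R_{\min}$ for $s<t\le T$. By \eqref{eq:prefix} and \eqref{eq:weights},
\[
H_{s-1}(c_s)\le\frac{\lambda_1-\lambda_{\min}}{\gamma}+\frac{GD^2\sqrt T}4.
\]
Since $c_s,R_s\in I$,
\[
h_s(c_s)\le c_s-\alpha+\frac{R_{\max}-c_s}{1-\beta}\le R_{\min}-\alpha+\frac D{1-\beta}.
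\]
Adding these gives $H_s(c_s)\le B$, where $B=K+GD^2\sqrt T/4>0$. By \eqref{eq:cvar} and Proposition~\ref{prop:clip},
\[
\CV(R_{1:T})\le\alpha+\frac{H_T(\min\{c_s,\alpha\})}T\le\alpha+\frac B{(1-\beta)T}.
\]
The final assertion follows from $1/T\le1/\sqrt T$ and $(\lambda_1-\lambda_{\min})_+\le\lambda_{\max}-\lambda_{\min}$. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

We always have $h_t(c)\ge R_t-\alpha$. So $\lambda_t$ rises by at most $\gamma D$ in one round, and by \eqref{eq:safeguard} it falls whenever $\lambda_t>\lambda_{\max}$. By induction, $\lambda_{T+1}\le\lambda_{\max}+\gamma D$.

Put $d=c_{t+1}-c_t$. The function $V_t$ is $2a_t$-strongly convex and is minimized over $I$ at $c_t$. Also, $g_t$ is a subgradient of $h_t$ at $c_t$. Therefore
\begin{align*}
V_{t+1}(c_{t+1})
&=V_t(c_{t+1})+h_t(c_{t+1})-h_t(c_t)-(a_{t+1}-a_t)w(c_{t+1})\\
&\ge V_t(c_t)+a_td^2+g_td-\frac{D^2}4(a_{t+1}-a_t)\\
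&\ge V_t(c_t)-\frac{g_t^2}{4a_t}-\frac{D^2}4(a_{t+1}-a_t).
\end{align*}
From $|g_t|\le G\le a_t$ we get $a_{t+1}\le2a_t$, and so $g_t^2=a_{t+1}^2-a_t^2\le3a_t(a_{t+1}-a_t)$. Sum over $t\le T$ and use $V_1(c_1)=\lambda_1/\gamma-a_1D^2/4$. For every $c\in I$ this gives
\[
\frac{\lambda_{T+1}}{\gamma}+H_T(c)\ge V_{T+1}(c)\ge V_{T+1}(c_{T+1})\ge\frac{\lambda_1}{\gamma}-\frac{3+D^2}4\,a_{T+1}.
\]
The minimum in \eqref{eq:cvar} is attained in $I$, because $H_T$ is decreasing to the left of $I$ and increasing to the right. The claim now follows from $a_{T+1}\le G\sqrt{T+1}$ and the bound on $\lambda_{T+1}$. \qed

\subsection{Proof of Proposition~\ref{prop:oce}}

We may assume $\rho_T>\alpha$. Then some loss exceeds $R_{\min}$, so there is a last round $s\le T$ with $\lambda_s\ge\lambda_{\min}$. The proof of Lemma~\ref{lem:potential} applies unchanged, and $h_s(c_s)\le D+\phi(D)$. Hence
\[
s(\rho_s-\alpha)\le H_s(c_s)\le B_\phi.
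\]
For each $c$, the rounds after $s$ contribute the smallest possible value $\phi(R_{\min}-c)$ to the average, so $\rho_T\le\rho_s\le\alpha+B_\phi/s$. The choice $c=R_{\min}$ gives $\alpha<\rho_T\le R_{\min}+s\phi(D)/T$. Thus $1/s\le\phi(D)/((\alpha-R_{\min})T)$, and the claim follows. \qed

\end{document}
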